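# Linear Geometric ICA: Fixed Points from a Sign Identity

Claude

*Autonomous unpublished manuscript*

Theis, Jung, Puntonet, and Lang (2003) showed that the mixing directions of two symmetric sources form a fixed point of geometric independent component analysis (ICA). We give a shorter proof. In the basis of the current weight vectors, the learning step is an odd function of each coordinate of the sample, so at the mixing directions one change of sign shows that its mean is zero. No density has to be transformed or integrated, and only one source has to be symmetric. The same identity gives a short proof of their second result, that a class of identically distributed sources has exactly two fixed points, and closes a gap in its reduction to the identity mixing matrix. Finally, we show that the conjectured extension of this result to all unimodal, symmetric, nongaussian sources is false.

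## 1 Introduction

Blind source separation (BSS) asks for independent signals of which only linear mixtures can be observed (Jutten & Hérault, 1991; Comon, 1994). The geometric algorithm of Puntonet and Prieto (1995) estimates the mixing directions by competitive learning: each sample pulls the nearest weight vector a little toward itself.

The theory of this algorithm is due to Theis et al. (2003), cited below as TJPL. Their main result, theorem 4, combines two facts: the fixed points are characterized by a median condition (their theorem 2), and the mixing directions satisfy it (their theorem 3). Their theorem 5 counts the fixed points in a special case. The method was later carried over to more sources than sensors (Theis, Lang, & Puntonet, 2004; Theis, Puntonet, & Lang, 2006). We know of no later simplification of the 2003 proofs, and our comparisons refer to those proofs.

Two of our ingredients already occur in the proof of theorem 3 of TJPL. There, the angular density is written as a radial integral and integrated over a cone. A change of variables takes the border of this cone to a diagonal, and the resulting integral is reflected. Sign changes are also a familiar tool elsewhere. For example, they show that scatter matrices of independent components are diagonal if all but one component are symmetric (see Nordhausen & Tyler, 2015). What we add is a formula for a single learning step, valid at every pair of weights. It replaces the integral calculation, and since it also holds away from the solution, it can be used to count fixed points.

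Section 2 recalls the model. The proof of the main theorem consists of lemma 1 in section 3 and a few lines in section 4. Section 5 treats the number of fixed points.

## 2 Basics

Let $S=(S_1,S_2)^\top$ have independent components with densities, let $A\in\mathrm{Gl}(2)$, and put $X:=AS$. A matrix $B\in\mathrm{Gl}(2)$ *solves the BSS problem* if $BX$ has independent components. A source is *symmetric* if $S_i$ and $-S_i$ have the same distribution.

The *angle* of a nonzero vector is that of the line it spans, an element of $\mathbb R/\pi\mathbb Z$. Let $Y$ be the angle of $X$; its distribution has no atoms. We write $\varphi\ominus\psi$ for the representative of $\varphi-\psi$ in $[-\frac\pi2,\frac\pi2)$.

A state of the algorithm is a pair $l=(l_1,l_2)$ of distinct angles. The *receptive field* of $l_i$ is the arc

$$F_i:=\{\varphi : |\varphi\ominus l_i|<|\varphi\ominus l_j|\},\qquad \{i,j\}=\{1,2\}.$$

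As in theorems 3 and 5 of TJPL, these fields are taken modulo $\pi$. A sample moves the nearer angle toward itself, so the learning step $\Delta=(\Delta_1,\Delta_2)$ is

$$\Delta_i(l,Y):=\mathbf 1_{\{Y\in F_i\}}\operatorname{sgn}(Y\ominus l_i).$$

The algorithm, in the formal model of TJPL, is

$$W(t+1)=W(t)+\eta(t)\,\Delta(W(t),Y(t)) \pmod \pi .$$

Here the $Y(t)$ are independent copies of $Y$, and the rates $\eta(t)>0$ satisfy $\sum\eta(t)=\infty$ and $\sum\eta(t)^2<\infty$.

**Definition 1.** *The pair $l$ is a fixed point (in the expectation) if the mean step $H(l):=E\,\Delta(l,Y)$ is zero. When counting fixed points, we disregard the order of the two angles.*

**Definition 2.** *The pair $l$ satisfies the geometric convergence condition (GCC) if each $l_i$ is a median of $Y$ on $F_i$, that is, if it cuts $F_i$ into two arcs of equal probability.*

## 3 Geometric Considerations

Label the angles so that $0\le l_1<l_2<\pi$, and put

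$$u_i:=(\cos l_i,\sin l_i)^\top,\qquad M_l:=(u_1|u_2),\qquad Z:=M_l^{-1}X.$$

Thus $X=Z_1u_1+Z_2u_2$, and $Z$ is the current estimate of the sources.

**Lemma 1 (Sign Identity).** *Almost surely,*

$$\Delta(l,Y)=\operatorname{sgn}(Z_1Z_2)\,\bigl(\mathbf 1_{\{|Z_1|>|Z_2|\}},\,-\mathbf 1_{\{|Z_2|>|Z_1|\}}\bigr).\tag{3.1}$$

**Proof.** The diagonals of a rhombus bisect its angles, so the borders of the receptive fields are spanned by $u_1+u_2$ and $u_2-u_1$. Turning counterclockwise from $u_1$ to $-u_1$, we therefore pass through four open sectors:

| $X$ lies between | Coordinates | Step $\Delta$ |
|---|---|---|
| $u_1$ and $u_1+u_2$ | $Z_1>Z_2>0$ | $(1,0)$ |
| $u_1+u_2$ and $u_2$ | $Z_2>Z_1>0$ | $(0,-1)$ |
| $u_2$ and $u_2-u_1$ | $Z_2>-Z_1>0$ | $(0,1)$ |
| $u_2-u_1$ and $-u_1$ | $-Z_1>Z_2>0$ | $(-1,0)$ |

Each row agrees with equation 3.1. Neither side of the equation changes under $X\mapsto -X$, and the dividing lines have probability zero. ∎

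## 4 Limit Points of the Geometric Algorithm

The following statement contains theorems 2, 3, and 4 of TJPL, where both sources are assumed to be symmetric.

**Theorem 1.** *Assume that at least one source is symmetric.*

*i. A pair of angles is a fixed point if and only if it satisfies the GCC.*

*ii. The pair $q$ of angles of the columns of $A$ is a fixed point, and $M_q^{-1}$ solves the BSS problem.*

**Proof.** By definition, $H_i(l)$ is the difference of the probabilities of the two arcs into which $l_i$ cuts $F_i$. This is claim i.

The columns of $M_q$ are nonzero multiples of those of $A$, so $Z=M_q^{-1}X$ equals $S$ up to scaling and order. Hence its components are independent, and one of them is symmetric. Reversing the sign of that component preserves the distribution of $Z$ and negates the right-hand side of equation 3.1. Therefore $H(q)=-H(q)$, which proves claim ii. ∎

Theorem 4 of TJPL adds that the algorithm can find the stable fixed points. They call a fixed point stable if convergence to it survives small changes of the starting point, so this addition holds by definition, and they give no further argument. In the appendix we prove that it also holds if stability is instead defined by the mean dynamics.

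Symmetry cannot simply be omitted for both sources. Indeed, equation 3.1 gives

$$H_1(l)-H_2(l)=E\operatorname{sgn}(Z_1Z_2).\tag{4.1}$$

At $l=q$ this equals $\pm E(\operatorname{sgn}S_1)\,E(\operatorname{sgn}S_2)$, which is nonzero for two centered exponential sources.

## 5 The Number of Fixed Points

Now let both sources have the same symmetric unimodal density $\rho$. The angle of $S$ has the density

$$f(\varphi)=2\int_0^\infty\rho(r\cos\varphi)\,\rho(r\sin\varphi)\,r\,dr,\tag{5.1}$$

which is even, $\frac\pi2$-periodic, and continuous as a map into $[0,\infty]$. To see continuity, write $f(\varphi)=2\cos^{-2}\varphi\int_0^\infty x\rho(x)\rho(x\tan\varphi)\,dx$ on $[0,\frac\pi4]$. Since $x\rho(x)\le\frac12$, dominated convergence applies for $\varphi>0$. Monotone convergence applies at $0$, with $\rho(0)=\rho(0+)$.

The next result is theorem 5 of TJPL.

**Theorem 2.** *Assume that $f$ has exactly two local maxima and two local minima modulo $\pi$. Then for every $A\in\mathrm{Gl}(2)$ there are exactly two fixed points: the angles of $Ae_1,Ae_2$, and those of $A(e_1+e_2),A(e_1-e_2)$.*

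**Proof.** A local extremum in $(0,\frac\pi4)$ would occur four times modulo $\pi$ by symmetry. So there is none, and $f$ is strictly monotone on $[0,\frac\pi4]$. Hence $f(\varphi)=g(\cos4\varphi)$ with $g$ strictly monotone. In particular, $f>0$ almost everywhere.

Given $l$, put $v_i:=A^{-1}u_i$, so that $S=Z_1v_1+Z_2v_2$, and let $c_i$ be the angle of $v_i$. If $l$ is a fixed point, then by equation 4.1 the two arcs between $c_1$ and $c_2$ have $f$-mass $\frac12$ each. By periodicity and positivity of $f$, the arcs of mass $\frac12$ are exactly those of length $\frac\pi2$. So we need only consider pairs with $v_1\perp v_2$.

For such a pair, $|Z_i|>|Z_j|$ means that the angle of $S$ lies within $h_i:=\arctan(|v_j|/|v_i|)$ of $c_i$. The product $Z_1Z_2$ changes sign at $c_i$, so lemma 1 gives

$$H_i(l)=\pm\int_0^{h_i}\bigl(f(c_i+t)-f(c_i-t)\bigr)\,dt.\tag{5.2}$$

Since $g$ is strictly monotone, the sign of the integrand is determined by that of

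$$\cos4(c_i+t)-\cos4(c_i-t)=-2\sin4c_i\,\sin4t.\tag{5.3}$$

Note that $\sin4c_1=\sin4c_2$. If this number is zero, both integrals vanish. Otherwise, choose $i$ with $|v_i|\ge|v_j|$. Then $h_i\le\frac\pi4$, the integrand has a constant strict sign on $(0,h_i)$, and $H_i(l)\ne0$. Thus $l$ is a fixed point exactly if $\{c_1,c_2\}$ is $\{0,\frac\pi2\}$ or $\{\frac\pi4,\frac{3\pi}4\}$. ∎

The proof in TJPL first passes to $A=\mathrm{id}$ and then examines arcs of length $\frac\pi2$. That reduction needs an additional argument, because $A^{-1}$ does not preserve bisectors in general. For instance, if $A$ has unit columns enclosing an angle $\alpha$, the receptive fields of the second fixed point pull back to arcs of lengths $\alpha$ and $\pi-\alpha$. Equation 5.2 covers all lengths at once.

Conjecture 1 of TJPL asserts that unimodal, symmetric, nongaussian sources always have only two fixed points. The same calculation refutes this.

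**Corollary 1.** *There are identically distributed, unimodal, symmetric, nongaussian sources with more than two fixed points for $A=\mathrm{id}$.*

**Proof.** For $\lambda\in[0,1]$, let

$$\rho_\lambda(x):=(1-\lambda)\,\tfrac12e^{-|x|}+\lambda\,Ce^{-x^4},$$

where $C$ normalizes $e^{-x^4}$. All these densities are unimodal, symmetric, and nongaussian. For $A=\mathrm{id}$ and $l=(c,c+\frac\pi2)$, both components of $H(l)$ equal

$$I_\lambda(c):=\int_0^{\pi/4}\bigl(f_\lambda(c+t)-f_\lambda(c-t)\bigr)\,dt.$$

This is a polynomial in $\lambda$, and by symmetry it vanishes for $c=0$ and $c=\frac\pi4$. Equation 5.1 gives

$$f_0(\varphi)\propto(1+|\sin2\varphi|)^{-1},\qquad f_1(\varphi)\propto\bigl(1-\tfrac12\sin^22\varphi\bigr)^{-1/2}.$$

The first is a strictly increasing and the second a strictly decreasing function of $\cos4\varphi$. By equation 5.3, $I_0(\frac\pi8)<0<I_1(\frac\pi8)$. So for some $\lambda\in(0,1)$, the pair $(\frac\pi8,\frac{5\pi}8)$ is a third fixed point. ∎

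## 6 Conclusion

We have expressed the learning step of geometric ICA through the signs and the order of magnitudes of the two estimated sources. The main theorem of TJPL then follows from one change of sign, under a weaker symmetry assumption. The same formula determines all fixed points in their special case for an arbitrary mixing matrix.

Corollary 1 shows that a count of fixed points needs more than unimodality, symmetry, and nongaussianity. We have not addressed which conditions suffice for sources with different distributions, nor convergence from arbitrary starting points.

## Appendix: Stable Fixed Points

This appendix is not used above and has no counterpart in TJPL. The argument is the standard differential equation method of stochastic approximation (Kushner & Clark, 1978), written out for the present case.

**Proposition 1.** *Let the fixed point $l^*$ be asymptotically stable for $\dot l=H(l)$. Then there is a $\delta>0$, independent of the rates, such that $|W(0)-l^*|\le\delta$ implies*

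$$P\bigl(W(t)\to l^*\bigr)\ge1-\delta^{-2}\sum_t\eta(t)^2.$$

**Proof.** We lift the angles to $\mathbb R$. Let $V(l):=E\min_i|Y\ominus l_i|$, shifted by a constant so that $V(l^*)=0$. This function is 1-Lipschitz. Since $Y$ has no atoms, dominated convergence shows that, on pairs of distinct angles, $H$ is continuous and $\nabla V=-H$.

Choose a closed ball $K$ of such pairs, centered at $l^*$, from which all solutions of $\dot l=H(l)$ tend to $l^*$. Along solutions $\dot V=-|H|^2$, so $H\neq0$ and $V>0$ on $K\setminus\{l^*\}$. Put $m:=\min_{\partial K}V>0$; this is at most the radius of $K$.

For every $a>0$ there are $\gamma,\kappa>0$ such that

$$V(x+sH(w))\le\max\{a,\,V(x)-\kappa s\}\quad\text{for } x\in K,\ |w-x|\le\gamma,\ 0\le s\le\gamma.\tag{A.1}$$

If $V(x)\le a/2$, this holds for $\gamma\le a/2$, because $|H|\le1$. On the compact set $\{x\in K:V(x)\ge a/2\}$ we have $|H|^2\ge2\kappa$ for some $\kappa>0$. There, by uniform continuity, the $s$-derivative $-\langle H(x+sH(w)),H(w)\rangle$ is at most $-\kappa$ once $\gamma$ is small.

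Take the $\gamma$ belonging to $a=m/2$, and put $\delta:=\min\{\gamma/2,m/6\}$. We may assume $\sum\eta(t)^2<\delta^2$, so that all $\eta(t)<\delta$. The martingale

$$N(t):=\sum_{k<t}\eta(k)\bigl(\Delta(W(k),Y(k))-H(W(k))\bigr)$$

satisfies $E|N(t)|^2\le\sum_k\eta(k)^2$. It therefore converges almost surely, and by Doob's inequality, $\sup_t|N(t)|\le\delta$ with at least the claimed probability.

On this event, $U(t):=W(t)+N(\infty)-N(t)$ satisfies

$$U(t+1)=U(t)+\eta(t)H(W(t)),\qquad |U(t)-W(t)|\le2\delta,\qquad U(t)-W(t)\to0.$$

Moreover, $|U(0)-l^*|\le3\delta\le m/2$. By inequality A.1 and induction, $V\le m/2$ along the polygon through the points $U(t)$. This polygon therefore never meets $\partial K$ and stays in $K$.

For any $a>0$, inequality A.1 applies with $x=U(t)$, $w=W(t)$, and $s=\eta(t)$ for all large $t$. Since $\sum\eta(t)=\infty$, it forces $V(U(t))\le a$ from some time on. Hence $U(t)\to l^*$, and so $W(t)\to l^*$. ∎
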